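# COMPLEX CONVEXITY AND THE SOLVABILITY OF EQUATIONS OF ℂ-MONOTONIC TYPE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a complex reflexive Banach space, $Y$ its conjugate space, and $\langle x,y\rangle$ the bilinear pairing between them. Minty's intermediate-value theorem for monotonic functions [9] admits complex scalars, but it uses only the real part of the pairing. Its conclusion accordingly concerns real convexity, as do the companion results: the range of a continuous monotonic function is almost convex in finite dimensions [7], and has convex interior in reflexive spaces [12].

Over the real numbers, strict monotonicity can be defined without an ordering. For continuous $f$, one of $\pm f$ is strictly monotonic exactly when

$$\langle x_1-x_2,\ f(x_1)-f(x_2)\rangle\neq 0\qquad\text{whenever } x_1\ne x_2. \tag{1}$$

This condition makes sense over the complex numbers, where it is much weaker than strict monotonicity. We call a function $f:X\to Y$ satisfying it *ℂ-monotonic*, and we ask what intermediate-value theorem goes with it.

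The answer is that convexity must be replaced by the ℂ-convexity of several complex variables, although no analyticity is assumed. Let $f$ be continuous and ℂ-monotonic. If $X$ is infinite-dimensional, assume also that the left side of (1) is bounded away from zero when $x_2$ is one fixed point and $x_1$ runs over one sphere about it. We prove (Theorem 2) that:

* the range of $f$ is open, and meets each complex line in a connected and simply connected set;
* the equation $f(x)=u$ is solvable if and only if each scalar equation $\langle\nu,f(x)-u\rangle=0$, $\nu\in X$, is solvable.

Thus any two values of $f$ are joined by an arc of values *within the complex line through them*. The range need not be convex: in finite dimensions, every central projection of a convex domain occurs (Theorem 3). As an application we obtain a convexity theorem for fibrations of $\mathbb C^3$ by skew lines.

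The closest earlier results are those of Zarantonello [14] and Browder [3], [4]. They bound the modulus of the left side of (1) from below by a positive increasing function of $\|x_1-x_2\|$, at least on bounded sets, and with a coercivity condition they prove that $f$ is onto. For continuous $f$, our theorem removes this lower bound (Remark 2). We know of no earlier description of the range when $f$ is not onto.

**2. Preliminaries.** Lines and hyperplanes are complex and affine. A *domain* is a nonempty connected open set. An open set is *ℂ-convex* if its intersection with every line is empty, or else connected and simply connected. We use the following theorem ([1, Theorem 2.3.9], [6, §4.6]).

(L) *Each point outside a ℂ-convex domain in $\mathbb C^n$ lies on a hyperplane disjoint from the domain.*

A *continuum* is a compact connected metric space. We need two facts from [10, Chapter V]. First, each component of a nonempty proper closed subset of a continuum meets the boundary of that subset. Second, if no component of a compact metric space meets both of two given closed sets, then some open-and-closed set contains one and misses the other.

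The *index* of a continuous function $h$ along a closed curve on which $h\ne0$ is the winding number of the image curve about $0$. It is unchanged by small uniform perturbations of $h$. A zero-free function on a domain has a continuous logarithm exactly when all its indices vanish.

If $\dim X=1$, then (1) says that $f$ is one-to-one, and Theorem 2 follows from invariance of domain. We therefore assume $\dim X\ge2$, so that spheres and complements of points in $X$ are simply connected. For continuous ℂ-monotonic $f$ and any $x\in X$, this gives:

(I) *The function $b\mapsto\langle b-x,f(b)-f(x)\rangle$ has index $0$ along every closed curve avoiding $x$.*

(II) *For $\nu\ne0$, the function $h(\zeta)=\langle\nu,f(x+\zeta\nu)-f(x)\rangle$ is one-to-one on $\mathbb C$, and has index $-1$ along every circle $|\zeta|=r$.*

The index in (II) comes from applying (I) to $\zeta h(\zeta)$.

**3. Convexity-theorem in finite dimensions.** In this section $X$ and $Y$ have finite dimension $n\ge2$. The theorem is stated for a function $g$ which will later be obtained from the inverse of $f$.

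THEOREM 1. *Let $\Omega\subset Y$ be a domain and $g:\Omega\to X$ a continuous function. Put $q(y,y')=\langle g(y)-g(y'),y-y'\rangle$, and suppose that:*

(a) *for each $y\in\Omega$, the function $q(y,\cdot)$ has no zero in $\Omega\setminus\{y\}$ and has index $0$ along every closed curve there;*

(b) *$\|g(y)\|\to\infty$ as $y$ tends to any point of $\partial\Omega$.*

*Then $\Omega$ is ℂ-convex.*

As is customary in complex convexity [1], we study the hyperplanes that miss $\Omega$. The main difficulty is that $\Omega$ may be unbounded and its boundary has no regularity.

By translations, any chosen point of $\Omega$ may be taken as the origin, with $g(0)=0$. Let $\Gamma$ be the set of affine functions $\gamma:Y\to\mathbb C$ with $\gamma(0)=1$ that have a holomorphic logarithm on $\Omega$. Write $\lambda_\gamma$ for the logarithm vanishing at $0$. The constant function $\mathbf 1$ belongs to $\Gamma$.

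The linear parts of the members of $\Gamma$ are bounded, since $\Omega$ contains a ball about $0$. Hurwitz's theorem and the stability of indices then show that $\Gamma$ is compact. Integrating $d\gamma/\gamma$ along paths shows that $\lambda_\gamma(y)$ is jointly continuous.

LEMMA 1. *Let $y_k\in\Omega\setminus\{0\}$ tend to $u\in\partial\Omega$.*

(i) *A subsequence of the functions $1-\langle g(y_k),\cdot\rangle/\langle g(y_k),y_k\rangle$ converges to some $\gamma\in\Gamma$ with $\gamma(u)=0$.*

(ii) *If $v_k\to v$ and the line $u+\mathbb Cv$ meets $\Omega$, then $\langle g(y_k),v_k\rangle\to\infty$.*

*Proof.* From any subsequence extract another along which $g(y_k)/\|g(y_k)\|\to\nu$. By (b),

$$q(y_k,y)/\|g(y_k)\|\longrightarrow\beta(y)=\langle\nu,u-y\rangle$$

uniformly on compact subsets of $\Omega$. By (a), $\beta$ has index $0$ along every closed curve in $\Omega$ on which it does not vanish. A nonconstant affine function has index $1$ along suitable small circles about any of its zeros. Hence $\beta$ has no zero in $\Omega$, and $\gamma=\beta/\beta(0)$ satisfies (i).

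In (ii), $\beta$ vanishes at $u$ but not on the whole line. So $\langle\nu,v\rangle\ne0$, and the assertion follows from (b). ∎

LEMMA 2. *For any line $\ell$, the components of $\ell\cap\Omega$ are simply connected. If one of them is bounded, it is the only one.*

*Proof.* Parametrize $\ell$ as $p+tv$, and let $U$ be a component. Suppose a closed curve in $U$ winds about a point outside $U$. Moving this point along a segment until it first reaches $\overline U$, we find a point $u\in\partial U\subset\partial\Omega$ about which the curve winds. Lemma 1 gives $\gamma\in\Gamma$ vanishing at $u$. Then $\gamma$ has nonzero index along the curve, which is impossible.

Next, $s(t)=\langle g(p+tv),v\rangle$ is one-to-one on $\ell\cap\Omega$, because

$$q(p+tv,\,p+t'v)=(t-t')\,(s(t)-s(t')).$$

By Lemma 1(ii), $s\to\infty$ at each point of $\partial U$. If $U$ is bounded, $s(U)$ is therefore closed. It is also open, by invariance of domain. So $s(U)=\mathbb C$, and there is no other component. ∎

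Say that $\gamma,\gamma'\in\Gamma$ *split* the points $p,p'\in\Omega$ if the function $\mu=\lambda_\gamma-\lambda_{\gamma'}$ satisfies

$$\mu(p')-\mu(p)\in2\pi i\,\mathbb Z\setminus\{0\}.$$

Call $(\gamma,\gamma')$ a *splitting pair* if it splits some two points. Hurwitz's theorem, applied to the nonconstant function $\mu-\mu(p)-2\pi ij$, shows that the splitting pairs form an open subset of $\Gamma\times\Gamma$.

LEMMA 3. *Let $\gamma,\gamma'\in\Gamma$ have a common zero $u$, and let them split two points of a line $\ell$ through $u$. Then $\ell\cap\Omega$ is disconnected, and no member of $\Gamma$ other than $\mathbf 1$ is constant on $\ell$.*

*Proof.* On each line through $u$ that meets $\Omega$, the quotient $\gamma/\gamma'$ is constant. Hence $\mu$ is locally constant on $\ell\cap\Omega$, and the first assertion follows.

Write the two points as $u+v$ and $u+\tau v$. Suppose that $\beta\in\Gamma\setminus\{\mathbf1\}$ has the constant value $c$ on $\ell$; necessarily $c\ne0$. Choose $w$ so that the point $y(\zeta,t)=u+t(v+\zeta w)$ satisfies

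$$\beta(y(\zeta,t))=c+t\zeta .$$

Choose $0<\delta<|c|$ so small that $y(\zeta,1)$ and $y(\zeta,\tau)$ lie in $\Omega$ for all $\zeta$ in the disc $D=\{|\zeta|<\delta\}$. Put

$$O=\{(\zeta,t)\in D\times\mathbb C:\ y(\zeta,t)\in\Omega\}.$$

On $O$ we have $t\neq0$, and $\mu(y(\zeta,t))-\mu(y(\zeta,1))$ is continuous with values in $2\pi i\mathbb Z$. Its zero set $O_0$ is open and closed in $O$. It contains all the points $(\zeta,1)$ and none of the points $(\zeta,\tau)$.

Define

$$s(\zeta,t)=\langle g(y(\zeta,t)),v+\zeta w\rangle,\qquad H(\zeta,t)=(\zeta,s(\zeta,t)).$$

As in Lemma 2, $H$ is one-to-one. It is therefore a homeomorphism of $O$ onto an open subset of $D\times\mathbb C$. Define $\omega$ on $D\times\mathbb C$ by $\omega(H(\zeta,t))=1/t$ for $(\zeta,t)\in O_0$, and by $\omega=0$ outside $H(O_0)$.

We claim that $\omega$ is continuous. Let $(\zeta_k,t_k)\in O_0$, and let $H(\zeta_k,t_k)$ tend to a point $(\zeta,\sigma)$ of $D\times\mathbb C$ outside $H(O_0)$. We must show that $t_k\to\infty$. Suppose a subsequence has a finite limit $t$. If $(\zeta,t)\in O$, then $(\zeta,t)\in O_0$ and $(\zeta,\sigma)=H(\zeta,t)$, contrary to assumption. Otherwise $y(\zeta,t)\in\partial\Omega$, and Lemma 1(ii) gives $s(\zeta_k,t_k)\to\infty$ along the subsequence, which is also impossible. This proves the claim.

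The continuous function $\Psi(\zeta,\sigma)=\zeta+c\,\omega(\zeta,\sigma)$ equals $\beta(y(\zeta,t))/t$ on $H(O_0)$ and equals $\zeta$ elsewhere. It therefore has no zero with $\zeta\ne0$. On the circle $|\zeta|=\delta/2$, the functions

$$\Psi\big(\zeta,\ (1-r)s(\zeta,1)+r\,s(\zeta,\tau)\big),\qquad 0\le r\le1,$$

form a zero-free homotopy from $\zeta+c$ to $\zeta$. These have indices $0$ and $1$, a contradiction. ∎

LEMMA 4. *A continuum $C\subset\Gamma\setminus\{\mathbf1\}$ contains no splitting pair.*

*Proof.* Suppose $\gamma,\gamma'\in C$ split $p,p'$. We first arrange that their linear parts are independent.

If they are not, then $\gamma=1-\nu$ and $\gamma'=1-c\nu$, with $\nu$ linear and $c\ne1$. Since $\gamma/\gamma'$ has the same value at $p$ and $p'$, so does $\nu$. Let $C_0$ be the closed set of members of $C$ whose linear part is a multiple of $\nu$. On $C_0$ the continuous function $j(\beta)=\lambda_\beta(p')-\lambda_\beta(p)$ takes values in $2\pi i\mathbb Z$. The set

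$$C_1=\{\beta\in C_0:\ j(\beta)=j(\gamma')\}$$

is closed in $C$ and open in $C_0$. It contains $\gamma'$ but not $\gamma$. As $C$ is connected, some $\gamma''\in C_1$ is a limit of members of $C\setminus C_0$. Now $(\gamma,\gamma'')$ is a splitting pair. By openness, $\gamma$ also forms a splitting pair with a member of $C\setminus C_0$.

So assume that the linear parts are independent. The points $p,p'$ lie in a hyperplane $P=\{\gamma=c\gamma'\}$, with $c\ne0$, on which $\gamma$ is not constant. Since $\mu$ is locally constant on $P\cap\Omega$, we may move $p'$ slightly within $P$ so that $\gamma(p')\ne\gamma(p)$. The line $\ell$ through $p$ and $p'$ then contains a zero of $\gamma$, which is also a zero of $\gamma'$. Thus Lemma 3 applies.

Parametrize $\ell$ by $t$, with $p,p'$ at $t_1,t_2$. By Lemma 3, each $\beta\in C$ has exactly one zero $t_\beta$ on $\ell$, and it depends continuously on $\beta$. These zeros form a compact set $Z$ disjoint from $\ell\cap\Omega$.

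By Lemmas 2 and 3, every component of $\ell\cap\Omega$ is unbounded. Hence $t_1$ and $t_2$ both lie in the unbounded component of $\mathbb C\setminus Z$. Integrating $dz/(z-t)$ along a path from $t_1$ to $t_2$ that avoids $Z$, we obtain a continuous logarithm $L(t)$ of $(t_2-t)/(t_1-t)$ on $Z$. Since

$$\beta(p')/\beta(p)=(t_2-t_\beta)/(t_1-t_\beta),$$

the function $\lambda_\beta(p')-\lambda_\beta(p)-L(t_\beta)$ takes values in $2\pi i\mathbb Z$, and so is constant on $C$. But $t_\gamma=t_{\gamma'}$. Therefore $\mu(p')=\mu(p)$, a contradiction. ∎

*Proof of Theorem 1.* Fix $v\in\Omega\setminus\{0\}$, and let $U$ be the component of $0$ in $\{t:tv\in\Omega\}$. The origin was arbitrary, so by Lemma 2 it suffices to prove that $1\in U$. Suppose not.

The sets $\Gamma_j=\{\gamma\in\Gamma:\lambda_\gamma(v)=2\pi ij\}$ are closed and disjoint, and only finitely many are nonempty. Members of two different $\Gamma_j$ split $0$ and $v$. We claim that no component $C$ of $\Gamma$ meets two of these sets.

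If $\mathbf1\notin C$, this is Lemma 4. If $\mathbf 1\in C$, suppose that $\gamma\in C\cap\Gamma_j$ with $j\ne0$. Then $(\gamma,\mathbf1)$ is a splitting pair. So is $(\gamma,\gamma')$ for every $\gamma'$ in some closed neighbourhood $N$ of $\mathbf1$ in $\Gamma$, with $\gamma\notin N$. The component of $\gamma$ in $C\setminus\operatorname{int}N$ is a continuum that omits $\mathbf1$ and meets $N$. This again contradicts Lemma 4.

It follows that there is a locally constant function $m:\Gamma\to\mathbb Z$ equal to $j$ on each $\Gamma_j$. Then

$$\Lambda(\gamma)=\lambda_\gamma(v)-2\pi i\,m(\gamma)$$

is a continuous logarithm of $\gamma(v)$ which vanishes whenever $\gamma(v)=1$. By compactness there is $\eta\in(0,1)$ such that, with Log denoting the principal branch,

$$\Lambda(\gamma)=\operatorname{Log}\gamma(v)\qquad\text{whenever }|\gamma(v)-1|\le\eta. \tag{2}$$

Extend $\Lambda$ to a continuous logarithm of $\gamma(v)$ on an open neighbourhood $W$ of $\Gamma$ in the space of affine functions. (Take a continuous extension $\tilde\Lambda$ and add $\operatorname{Log}(\gamma(v)e^{-\tilde\Lambda})$.) The set where (2) fails is closed in $W$ and misses $\Gamma$. After removing it, (2) holds throughout $W$.

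For $t\in U\setminus\{0\}$ put

$$\gamma_t=1-\frac{\langle g(tv),\cdot\rangle}{\langle g(tv),tv\rangle},\qquad\text{so that}\qquad\gamma_t(v)=1-\frac1t .$$

By Lemma 1(i), the set

$$Q=\{0\}\cup\{t\in U:\ 0<|t|\le1/\eta,\ \gamma_t\notin W\}$$

is a compact subset of $U$. On $U\setminus Q$ the function $1-1/t$ has a continuous logarithm. Namely, take $\Lambda(\gamma_t)$ for $|t|\le1/\eta$ and $\operatorname{Log}(1-1/t)$ for $|t|\ge1/\eta$; the two agree on the common circle by (2).

However, $U$ is simply connected and omits $1$. The Riemann mapping theorem gives a closed curve in $U\setminus Q$ that winds once about $0$ and not about $1$. Along this curve $1-1/t$ has index $-1$. This contradiction proves the theorem. ∎

**4. Main existence-theorem.** We return to a reflexive space $X$ and a continuous ℂ-monotonic $f:X\to Y$, with range $R$ and inverse $g:R\to X$. The additional hypothesis is

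(N) *for some $a\in X$ and some $r>0$,* $\ \inf_{\|x-a\|=r}|\langle x-a,f(x)-f(a)\rangle|>0$.

In finite dimensions it holds automatically.

When (N) is assumed, we translate so that $a=0$ and $f(0)=0$, and write the infimum as $\kappa r$. Then

$$|\langle x,f(x)\rangle|\ge\kappa\|x\|\qquad\text{for all }\|x\|\ge r. \tag{3}$$

Indeed, let $\|\nu\|=1$. By (II), the function $\langle\nu,f(\zeta\nu)\rangle$ takes every value of modulus less than $\kappa$ in the disc $|\zeta|<r$. Being one-to-one, it takes no such value elsewhere.

An *approximating net* for $u\in Y$ consists of linear subspaces $F_\alpha\subset X$, points $x_\alpha\in F_\alpha$, and points $u_\alpha\to u$ in norm, such that:

* each vector of $X$ eventually belongs to $F_\alpha$;
* $f(x_\alpha)-u_\alpha$ annihilates $F_\alpha$.

We allow $F_\alpha=X$. For $b$ in any fixed finite-dimensional subspace, we eventually have

$$\langle b-x_\alpha,f(b)-u_\alpha\rangle=\langle b-x_\alpha,f(b)-f(x_\alpha)\rangle. \tag{4}$$

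The next lemma adapts the limit argument of Minty and Browder [8], [2], with an index in place of a sign.

LEMMA 5. *Consider an approximating net for $u$.*

(i) *If $x_\alpha$ is bounded and converges weakly to $x$, then $f(x)=u$.*

(ii) *If* (N) *holds and $u\in R$, then $\|x_\alpha\|$ does not tend to infinity.*

*Proof.* Recall that a bounded weakly convergent net in $X$ converges uniformly on compact subsets of $Y$.

(i) If $f(x)\ne u$, choose $w$ with $\langle w,f(x)-u\rangle\ne0$. On a small circle $b=x+\zeta w$, $|\zeta|=\delta$, the left side of (4) converges uniformly to $\zeta\langle w,f(b)-u\rangle$. This limit has index $1$, contradicting (I).

(ii) Let $u=f(x)$, and suppose $\|x_\alpha\|\to\infty$. Along a subnet, $x_\alpha/\|x_\alpha\|$ converges weakly to some $\nu$. Since $\langle x_\alpha,u_\alpha\rangle=\langle x_\alpha,f(x_\alpha)\rangle$, inequality (3) gives $|\langle\nu,u\rangle|\ge\kappa$. Thus $\nu\ne0$.

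On the circle $b=x+\zeta\nu$, $|\zeta|=1$, the left side of (4), divided by $\|x_\alpha\|$, converges uniformly to $-\langle\nu,f(b)-f(x)\rangle$. By (II) this limit has index $-1$, again contradicting (I). ∎

For a finite-dimensional subspace $F\subset X$, let $f_F(x)$, $x\in F$, be the restriction of the functional $f(x)$ to $F$. The function $f_F:F\to F^*$ is continuous and ℂ-monotonic. It is thus one-to-one, and hence a homeomorphism onto an open set. We write $g_F(u)=f_F^{-1}(u|_F)$ whenever this is defined.

LEMMA 6. *Assume* (N). *Then $R$ is open, and $g$ is locally bounded and continuous into the weak topology. If $Z\subset R$ and $Z'\subset Y$ are compact, then $g_F$ is defined on $Z$ for all sufficiently large $F$, and*

$$\langle g_F(y),z\rangle\to\langle g(y),z\rangle$$

*uniformly on $Z\times Z'$ as $F$ increases.*

*Proof.* Let $u_0\in R$. There are an open ball $B$ about $u_0$, a number $\rho$, and a finite-dimensional $F_0$ with the following property: $\|g_F(u)\|\le\rho$ whenever $F\supset F_0$, $u\in B$, and $g_F(u)$ is defined. For otherwise we could choose a counterexample for each $F_0$ and each $\rho=k$, with $\|u-u_0\|<1/k$. These would form a net contradicting Lemma 5(ii).

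Enlarge $F_0$ to contain $g(u_0)$, and fix $F\supset F_0$. The subset of $B$ on which $g_F$ is defined contains $u_0$ and is open. The bound shows that it is closed in $B$. So it is all of $B$.

Weak compactness and Lemma 5(i) now show that $B\subset R$ and that $\|g\|\le\rho$ on $B$. Since $f$ is one-to-one, they also show the following. If $y_\alpha\to y\in B$ and the finite-dimensional $F_\alpha$ eventually contain each vector, then both $g(y_\alpha)$ and $g_{F_\alpha}(y_\alpha)$ converge weakly to $g(y)$. Cover $Z$ by finitely many such balls. Failure of uniform convergence would then give a net contradicting this statement, by compactness of $Z\times Z'$. ∎

THEOREM 2. (Main Existence-Theorem) *Let $X$ be a complex reflexive Banach space with conjugate space $Y$, and let $f:X\to Y$ be continuous and ℂ-monotonic. If $X$ is infinite-dimensional, assume also* (N). *Then:*

(A) *the range of $f$ is open and ℂ-convex;*

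(B) *for $u\in Y$, the equation $f(x)=u$ has a solution if and only if, for every $\nu\in X$, the scalar equation $\langle\nu,f(x)-u\rangle=0$ has a solution.*

*Proof.* Let $G\subset Y$ be a subspace of finite dimension at least $2$, and let $\Omega$ be a component of $R\cap G$. We apply Theorem 1 to $\Omega$, regarding $g(y)$ as a functional on $G$. This function is continuous by Lemma 6, and $q(y,y')\ne0$ for $y\ne y'$ by (1).

To verify (a), let $y'$ traverse a closed curve in $\Omega\setminus\{y\}$. By Lemma 6, $q(y,y')$ is the uniform limit of

$$\langle g_F(y')-g_F(y),\,y'-y\rangle=\langle b-x,\,f(b)-f(x)\rangle,\qquad x=g_F(y),\quad b=g_F(y').$$

Here $b$ traverses a closed curve in $F$. For large $F$ the expression has no zero, so by (I) its index is $0$.

To verify (b), let $y_k\in\Omega$ tend to a boundary point $u$ of $\Omega$ in $G$. Since $R$ is open, $u\notin R$. Lemma 5(i) therefore gives $\|g(y_k)\|\to\infty$, and (3) gives $|\langle g(y_k),y_k\rangle|\to\infty$. The $y_k$ are bounded and lie in $G$, so the norm of $g(y_k)$ on $G$ also tends to infinity.

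Thus $\Omega$ is ℂ-convex. Now $R$ is open and connected, so any two of its points are joined by a polygon in $R$. They therefore lie in one such $\Omega$, for a suitable $G$. It follows that $\ell\cap R$ is connected for every line $\ell$. If nonempty, it equals $\ell\cap\Omega$ for some $\Omega$, and so is simply connected. This proves (A).

In (B), only sufficiency needs proof. Let $u\notin R$, and let $R$ contain the ball of radius $d$ about $0$. For each $G$ as above containing $u$, the set $R\cap G$ is a ℂ-convex domain. By (L) there is a linear functional $\nu_G$ on $G$ which equals $1$ at $u$ and omits the value $1$ on $R\cap G$. Its norm is at most $1/d$.

Extend $\nu_G$, without increasing its norm, to an element of $Y^*=X$. Let $\nu$ be a weak cluster point of the resulting net. Then $\langle\nu,u\rangle=1$. On each $R\cap G$, the function $1-\langle\nu,\cdot\rangle$ is a locally uniform limit of zero-free affine functions, and it equals $1$ at the origin. By Hurwitz's theorem it has no zero there. Hence $\langle\nu,f(x)-u\rangle\ne0$ for every $x$. ∎

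**5. Extensions and limits of the main theorem.** In Remarks 1–3, $f$ is continuous and ℂ-monotonic.

REMARK 1. The criterion and the bound $M/\varepsilon$ of [9] have a complex counterpart. Assume (N), and suppose a set $B\subset X$ has these properties:

(i) for each unit vector $\nu$, there is a closed curve in $B$ along which $\langle\nu,f(b)-u\rangle$ has modulus at least $\varepsilon>0$ and nonzero index;

(ii) $|\langle b,f(b)-u\rangle|\le M$ on $B$.

Then $f(x)=u$ has a solution, and $\|x\|\le M/\varepsilon$. Indeed, $X$ is simply connected, so (i) makes every scalar equation solvable, and (B) applies. If $\|x\|>M/\varepsilon$, take $\nu=x/\|x\|$. Along the corresponding curve the second term dominates in

$$\langle b-x,f(b)-u\rangle=\langle b,f(b)-u\rangle-\|x\|\,\langle\nu,f(b)-u\rangle .$$

The left side then has nonzero index, contrary to (I).

REMARK 2. If $|\langle x,f(x)\rangle|/\|x\|\to\infty$ as $\|x\|\to\infty$, then $f$ maps $X$ one-to-one onto $Y$. For (N) holds with $a=0$ and large $r$. Also, for $\nu\ne0$, the map $\zeta\mapsto\langle\nu,f(\zeta\nu)\rangle$ is one-to-one and proper, hence onto $\mathbb C$. So (B) applies. If (N) is known, the limit is needed only along each line through $0$ separately.

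REMARK 3. Hypothesis (N) cannot simply be omitted. An injective compact positive operator on an infinite-dimensional Hilbert space has a dense proper range, and violates both (A) and (B).

The following survives without (N): *if $\langle x,f(x)-u\rangle\ne0$ on a sphere $\|x\|=\rho$, then $f(x)=u$ has a solution with $\|x\|\le\rho$.* Since the sphere is simply connected, for each unit vector $\nu$ the one-to-one function $\langle\nu,f(\zeta\nu)-u\rangle$ has index $-1$ on $|\zeta|=\rho$. Its unique zero therefore lies in $|\zeta|<\rho$. Applying (B) to $f_F$ shows that $g_F(u)$ exists for every finite-dimensional $F$. Taking $\nu$ in the direction of $g_F(u)$ shows that $\|g_F(u)\|<\rho$. Lemma 5(i) finishes the argument.

We do not know whether (N) can be replaced in Theorem 2 by the assumption that $R$ has an interior point.

REMARK 4. Real convexity can fail completely. Let $k(z)=e^{\operatorname{Re}z}-i\operatorname{Im}z$. On $\mathbb C^n$ or $\ell^2$, with pairing $\sum x_jy_j$, put

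$$f(x)=(k(x_1)^2,\ \bar x_2,\ \bar x_3,\ \dots).$$

For $z\ne z'$, both $(z-z')(k(z)-k(z'))$ and $k(z)+k(z')$ have positive real part. Their product therefore avoids $(-\infty,0]$, and (1) follows. Condition (N) holds with $a=0$, since on the unit sphere the expression in (N) is a continuous zero-free function of $x_1$ alone.

The range is $\{y:y_1\notin(-\infty,0]\}$. It is a proper subset whose convex hull is the whole space.

This range is an instance of a general construction, which gives a partial converse to Theorem 2.

THEOREM 3. *Let $K\subset\mathbb C^{n+1}$ be a convex domain on which the coordinate $w_0$ does not vanish. Then*

$$\Omega=\{(w_1/w_0,\dots,w_n/w_0):w\in K\}$$

*is the range of a continuous ℂ-monotonic function $\mathbb C^n\to\mathbb C^n$.*

*Proof.* We use Euclidean norms. Exhaust $K$ by compact convex sets $K_j\subset\operatorname{int}K_{j+1}$. With sufficiently large constants $c_j>0$, the locally finite sum

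$$\Phi(w)=\|w\|^4+\sum_jc_j\operatorname{dist}(w,K_j)^2$$

is a strictly convex $C^1$ function on $K$ with compact sublevel sets. Write its differential at $w$ as $\operatorname{Re}\langle T(w),\cdot\rangle$.

For $y\in\Omega$, the function $\Phi$ has a unique minimum point $w=t\cdot(1,y)$ on $K\cap\mathbb C(1,y)$. Uniqueness and compactness of sublevel sets show that $w$ depends continuously on $y$. At this point $\langle T(w),w\rangle=0$. Hence

$$T(w)=t\cdot\big(-\langle g(y),y\rangle,\ g(y)\big)$$

for a continuous function $g:\Omega\to\mathbb C^n$. For $y\ne y'$, direct calculation gives

$$\langle T(w)-T(w'),w-w'\rangle=tt'\,\langle g(y)-g(y'),y-y'\rangle .$$

The left side has positive real part, so $\langle g(y)-g(y'),y-y'\rangle\ne0$.

Let $S$ be any complex skew-symmetric matrix. The last inequality shows that $g+S$ is one-to-one. Since $\langle Sy,y\rangle=0$, we also have

$$\|T(w)\|\le\|w\|\,\big(\|g(y)+Sy\|+\|S\|\big).$$

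For a fixed $w_*\in K$, convexity gives

$$\|w\|^4\le\Phi(w)\le\Phi(w_*)+\|T(w)\|\,\|w-w_*\|.$$

A bound on $g(y)+Sy$ therefore bounds $\|w\|$ and $\Phi(w)$, and confines $y$ to a compact subset of $\Omega$. Thus $g+S$ is proper. By invariance of domain it is a homeomorphism of $\Omega$ onto $\mathbb C^n$. Take $S=0$ and $f=g^{-1}$. ∎

We do not know whether every ℂ-convex domain is such a range when $n\ge2$.

**6. An application.** A *skew fibration* of $\mathbb C^3$ is a partition into lines, no two parallel, such that the direction of the line through a point depends continuously on the point. For skew fibrations of $\mathbb R^3$ by oriented lines, the set of directions is convex. This is due to Salvai [13] in the smooth case and to Harrison [5, Lemma 11] in the continuous case. The description of the fibres by a function $f$, used below, is familiar from [11] and [5].

THEOREM 4. *The directions of a skew fibration of $\mathbb C^3$ omit a projective line in $\mathbb P^2$, and form a ℂ-convex domain in the complementary affine plane. Every domain in Theorem 3 with $n=2$ arises in this way.*

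*Proof.* Let $\pi:\mathbb C^3\to\mathbb P^2$ be the direction map. It is one-to-one on any small piece of a plane transverse to a fibre. By invariance of domain it is a homeomorphism of that piece onto an open set, so $\pi$ is an open map.

The distances of the fibres from the origin are unbounded. Otherwise the image of $\pi$ would be compact and open, hence all of $\mathbb P^2$. The points of the fibres nearest the origin would then give a continuous right inverse of $\pi$, making $\mathbb P^2$ contractible.

Choose fibres $m_k+\mathbb Ce_k$ with $\|e_k\|=1$, $m_k\perp e_k$ and $\|m_k\|\to\infty$. We may suppose that $e_k\to e$ and $m_k/\|m_k\|\to m$. Then $\varphi=\det(e,m,\cdot)$ is a nonzero linear form.

Near any point $p_0$, let $d(p)$ be a continuous direction vector of the fibre through $p$. For large $k$, the functions $\det(e_k,m_k-p,d(p))/\|m_k\|$ have no zeros near $p_0$, by skewness. They converge uniformly there to $\varphi(d(p))$. If $\varphi(d(p_0))=0$, the local homeomorphism above gives a small disc along whose boundary $\varphi(d(p))$ has nonzero index. This is impossible, so no direction lies in $\ker\varphi$.

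Take $\varphi$ as the third coordinate. The fibres become

$$\{(x+tf(x),t):t\in\mathbb C\},\qquad x\in\mathbb C^2,$$

where $f:\mathbb C^2\to\mathbb C^2$ is continuous and its range is the set of directions. Skewness says that

$$\det(x_1-x_2,\ f(x_1)-f(x_2))\ne0\qquad(x_1\ne x_2).$$

This is (1) for the nondegenerate pairing $\det$, and Theorem 2 applies.

Conversely, take $g$ from the proof of Theorem 3, and let $J$ be the skew-symmetric matrix with rows $(0,1)$ and $(-1,0)$. For each $t$, the map $y\mapsto Jg(y)+ty=J(g(y)-tJy)$ is a bijection of $\Omega$ onto $\mathbb C^2$. So the lines $\{(Jg(y)+ty,t):t\in\mathbb C\}$, $y\in\Omega$, partition $\mathbb C^3$. Their directions $(y,1)$ are distinct, and by invariance of domain they depend continuously on the point. ∎
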